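# d-separation for stochastic differential equations with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal learning needs a rule for reading conditional independences from a graph. For acyclic graphs this rule is d-separation. For non-linear models with cycles it can fail, and the more conservative σ-separation is used instead. Boeken and Mooij (2026) proved the σ-separation property for the sample paths of uniquely solvable stochastic differential equations (SDEs), and asked whether it can be strengthened to d-separation. We show that the answer depends on the regularity of the coefficients. In general it is negative: d-separation fails for a uniquely solvable system whose drifts are bounded and Hölder continuous of every order below one. For Lipschitz coefficients it is positive, on every directed graph, in two settings. The first allows arbitrary additive noise, including degenerate noise, jumps or no noise at all. In this setting d-separation is also complete. The second allows non-degenerate Brownian noise whose size depends on the parents. In neither setting need the law of the paths have a density with respect to a product measure.

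## 1. Introduction

Many causal learning algorithms test conditional independences and then search for a graph that explains them. Their correctness rests on a *Markov property*, which states that separation in the graph implies independence in the data. The more independences this property supplies, the more graphs can be told apart.

Feedback makes this difficult. Spirtes (1995) showed that d-separation remains valid for linear equations with cycles, but fails for non-linear ones. The standard replacement is σ-separation (Forré and Mooij, 2017; Bongers et al., 2021), and much can be lost by using it. On a directed cycle, for example, any two vertices d-separate the two arcs between them. In contrast, a strongly connected graph has no σ-separations at all.

Our focus is on feedback that unfolds in continuous time. Each vertex carries a process that solves an SDE, and independence refers to entire sample paths. Boeken and Mooij (2026, Section 5) establish the σ-separation property for such systems under a unique solvability condition, and ask whether the d-separation property holds too. We give both negative and positive answers.

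**Unique solvability is not enough.** We construct a system on four vertices that violates d-separation, although every subsystem has a unique non-anticipating solution (Theorem 2). Its drifts are Hölder continuous of every order below one.

**Arbitrary additive noise.** If the drifts are Lipschitz, then d-separation holds for any independent additive noise processes (Corollary 1). The drifts may depend on the past, and no density, moment or semimartingale assumption is made on the noise. This covers ordinary differential equations with random initial values, degenerate diffusions, and Lévy or fractional noise. No further independences follow from the graph (Proposition 2).

**Multiplicative noise.** The property also holds for Lipschitz, non-degenerate diffusion coefficients that depend on the parents (Corollary 2). Here the quadratic variation of one process reveals a function of the others exactly, so the joint law can be singular with respect to every product measure.

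Both positive results are cases of Theorem 1. To our knowledge, neither was previously known, and nor was the counterexample. They do not cover every Lipschitz SDE, and Section 5 states what is left.

Section 2 defines the model. Section 3 describes the method and discusses related works. The results are stated in Section 4 and proved in Appendix A.

### 1.1. Notations

Time runs over a fixed interval $[0,T]$. Paths are càdlàg, and path spaces carry the Skorokhod topology. We write $\|x\|_t=\sup_{s\le t}|x(s)|$ and $x_S=(x_v)_{v\in S}$. For matrices, $a:b=\sum_{ij}a_{ij}b_{ij}$. For a matrix-valued function $k$, $\nabla^2:k=\sum_{ij}\partial_i\partial_jk_{ij}$. The density of $\mathcal N(0,ta)$ is $\varphi^a_t$. The total variation norm is $\|\mathbb P-\mathbb Q\|=\sup_{|f|\le1}|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|$.

The letter $\kappa$ denotes a constant that may change between lines. It depends only on $T$, the dimensions, and the bounds, Lipschitz constants and ellipticity constants of the coefficients. The same applies to $O(\cdot)$.

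## 2. Preliminaries

### 2.1. Separation in directed graphs

Let $G$ be a finite directed graph on $V$, possibly with cycles. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents.

Let $A,B,C\subseteq V$ be disjoint. Restrict $G$ to these vertices and their ancestors, and join two vertices whenever they lie in a common family. Then $C$ *d-separates* $A$ and $B$ if every path from $A$ to $B$ in this undirected graph meets $C$.

Equivalently, $G$ has no walk from $A$ to $B$ whose visits to $C$ are exactly its colliders. A walk may traverse edges in either direction, and a collider is a position where two arrowheads meet. See Lauritzen et al. (1990) and, for graphs with cycles, Spirtes (1995) and Forré and Mooij (2017).

For σ-separation, a connecting walk may also visit $C$ at a non-collider, provided the edges of the walk that point out of this vertex stay in its strongly connected component. Thus σ-separation implies d-separation.

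We call a partition $(A,B,C)$ of $V$ a *split* if no family meets both $A$ and $B$. Its parts may be empty.

### 2.2. Systems of SDEs

Vertex $v$ carries a process $X_v$ in $\mathbb R^{m_v}$, and $m=\sum_vm_v$. The processes solve

$$
X_v(t)=Z_v(t)+\int_0^t b_v(s,X_{\mathrm{fa}(v)})\,ds+\int_0^t\sigma_v(X_{\mathrm{fa}(v)}(s))\,dW_v(s).\tag{1}
$$

**Assumption 1.** Each $Z_v$ is a càdlàg process, and each $W_v$ is a finite-dimensional standard Brownian motion. All of these processes are mutually independent.

**Assumption 2.** Each $\sigma_v$ is Lipschitz. Each $b_v$ is measurable, $\sup_t|b_v(t,0)|<\infty$, and there is a constant $L$ such that $|b_v(t,x)-b_v(t,y)|\le L\|x-y\|_t$.

We include the entire paths of the $Z_v$ in the initial σ-field $\mathcal F_0$. Picard iteration, conditionally on these paths, gives a unique strong solution. We write $a_v=\sigma_v\sigma_v^\top$, and abbreviate $b_v(t,X_{\mathrm{fa}(v)})$ to $b_v(t,X)$.

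The process $Z_v$ contains the initial value and any additive noise. In particular, a constant diffusion coefficient can be absorbed into $Z_v$. Random parameters and latent causes of the drifts can be represented by further vertices.

## 3. Gaussian relaxation of the conditioning

An Euler scheme for Equation 1 is acyclic in time, and one might hope to pass its independences to the limit. This does not work directly, because conditional independence is not preserved by weak or almost sure convergence. The approximating paths may reveal information that the limiting paths do not.

We instead compare two approximations. In the first, the system is unchanged, but we observe only a noisy or subsampled version $Y$ of $X_C$. Conditioning on $Y$ converges to conditioning on $X_C$, although it need not give exact independence. In the second, the equations are relaxed, so that the likelihood has one factor for each vertex. This gives exact independence, but under a different law. The work lies in making the two laws close in total variation. The following elementary facts then complete the argument.

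**Lemma 1.** *Let $f,g$ be real random variables bounded by one in absolute value.*

1. *If $f$ and $g$ are conditionally independent given $Y$ under $\mathbb Q$, then $\mathbb E_{\mathbb P}|\mathrm{Cov}_{\mathbb P}(f,g\mid Y)|\le6\|\mathbb P-\mathbb Q\|$.*
2. *Let the σ-fields $\mathcal A,\mathcal B\supseteq\sigma(Y)$ be conditionally independent given $Y$. They remain so after a change of measure with density $\Lambda\Lambda'$, where $\Lambda\ge0$ is $\mathcal A$-measurable and $\Lambda'\ge0$ is $\mathcal B$-measurable.*
3. *Let $Y_n\to Y$ in probability in a Polish space, with $Y_n$ conditionally independent of $(f,g)$ given $Y$. Then $\mathrm{Cov}(f,g\mid Y_n)\to\mathrm{Cov}(f,g\mid Y)$ in $L^1$.*

*Proof.* See Appendix A.1. ∎

For additive noise, the observation is

$$
Y_c(t)=X_c(t)+N_c(t),\qquad N_c(t)=\int_0^t\epsilon(s)\,d\beta_c(s),\qquad \epsilon(t)=e^{M(t-T)},\tag{2}
$$

where the $\beta_c$ are new independent Brownian motions. The growth of the tolerance $\epsilon$ is essential. With a constant tolerance, the error made by evaluating a drift at $Y$ is of the same order as the noise that must hide it. With Equation 2, it is smaller by a factor of order $M^{-1/2}$.

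### 3.1. Related works

The closest work is Boeken and Mooij (2026), whose Theorem 7 is the σ-separation property discussed above. Manten et al. (2025) use conditional independence of paths for causal discovery in acyclic SDE models. Local independence (Didelez, 2008) also accommodates cycles, but it is an asymmetric relation and differs from the one studied here.

When every vertex has non-degenerate additive Brownian noise, Girsanov's theorem factorises the law over families, and d-separation follows. We claim no novelty for that case. Lacker, Ramanan and Wu (2021) use this factorisation to prove a second-order Markov random field property, allowing a non-degenerate diffusion coefficient to depend on the vertex's own path. We use it too, but only after a relaxation, since the original law need not have a density.

Spirtes (1995) identified the Jacobian of the structural equations as the obstruction to d-separation in static models. Our counterexample embeds a bounded version of his example in a differential equation.

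Ho, Singh and Guo (2026) replace exact Bellman equations by Gaussian kernels in their residuals, which gives one likelihood factor per equation. Our law $\mathbb Q$ in Appendix A.4 is a relaxation of this kind. Viewing approximate conditioning as exact conditioning on noisy data is familiar from approximate Bayesian computation (Wilkinson, 2013). Lemma 1(1) is a quantitative form of the theorem of Lauritzen (2024) that total variation limits preserve conditional independence. For multiplicative noise, we use the classical parametrix expansion (Friedman, 1964; Konakov and Mammen, 2000).

## 4. Theoretical results

### 4.1. The Markov property for Lipschitz systems

**Definition 1.** A set $K\subseteq V$ is *elliptic* if, for every $v\in K$, the process $Z_v$ is constant in time, $\sigma_v$ depends only on the coordinates in $\mathrm{fa}(v)\cap K$, and $a_v$ is positive definite everywhere.

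The empty set is elliptic. The drifts of vertices in $K$ may depend on parents outside $K$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $C$ d-separate $A$ and $B$. Suppose there is an elliptic set $K$ such that $\sigma_c\equiv0$ for all $c\in C\setminus K$. Then*

$$
X_A\perp\!\!\!\perp X_B\mid X_C.
$$

*Proof.* See Appendix A.4. ∎

Vertices outside $C\cup K$ may have arbitrary Lipschitz diffusion coefficients, including degenerate ones. The choices $K=\emptyset$ and $K=V$ give the two global Markov properties announced in the introduction.

**Corollary 1.** *Under Assumptions 1 and 2, if every $\sigma_v$ is constant, then every d-separation in $G$ implies conditional independence of the corresponding paths.*

**Corollary 2.** *Under Assumptions 1 and 2, the same conclusion holds if every $Z_v$ is constant in time and every $a_v$ is positive definite everywhere.*

**Remark 1.** Replace each edge of a finite undirected graph by two opposite arrows. A set $A$ is then d-separated from the remaining vertices by those at distance one or two from it. For finite graphs and independent initial values, the corollaries therefore give the second-order property of Lacker, Ramanan and Wu (2021) for arbitrary additive noise, and for interacting diffusion coefficients.

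### 4.2. Interaction through the diffusion coefficients

The elliptic part of Theorem 1 rests on the following special case.

**Proposition 1.** *Let Assumption 1 hold. Suppose every $b_v$ is zero, every $Z_v$ is constant in time, every $\sigma_v$ is Lipschitz, and $\lambda^{-1}I\preceq a_v\preceq\lambda I$ for some $\lambda\ge1$. Then $X_A\perp\!\!\!\perp X_B\mid X_C$ for every split $(A,B,C)$.*

*Proof.* See Appendix A.3. ∎

We prove this by showing that the transition density over a short step nearly factorises. Let $a$ be the block-diagonal matrix with blocks $a_v$. For a step $h=\delta^2$, let $p_h(x,\cdot)$ be the density of $(X(h)-x)/\delta$ given $X(0)=x$.

Write $\varphi=\varphi_1^{a(x)}$. Let $g_v^0(y)=Da_v(x)[y]$, and set $g_v^0=0$ if $a_v$ is not differentiable at $x$. With $\nabla_v$ denoting differentiation in $y_v$, define

$$
\ell_v(x,y)=\frac{\nabla_v^2:(g_v^0\varphi)(y)}{4\varphi(y)},\qquad q_h(x,y)=\varphi(y)\prod_{v\in V}|1+\delta\ell_v(x,y)|.\tag{3}
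$$

The density $\varphi$ is the product of the factors $\varphi_1^{a_u(x)}(y_u)$, and those with $u\ne v$ cancel in $\ell_v$. Hence $q_h$ is a product over $v$ of functions of $(x_{\mathrm{fa}(v)},y_{\mathrm{fa}(v)})$. Let $c_h(x)=\int q_h(x,y)\,dy$ and $\bar q_h=q_h/c_h$.

**Lemma 2.** *Under the assumptions of Proposition 1, for all sufficiently small $h$,*

$$
|c_h(x)-1|\le\kappa h^{3/2},\qquad \int\Big(\sqrt{p_h(x,y)}-\sqrt{\bar q_h(x,y)}\Big)^2dy=h\,\eta_h(x),
$$

*where $0\le\eta_h\le\kappa$, and $\eta_h(x)\to0$ as $h\to0$ for Lebesgue-almost every $x$.*

*Proof.* See Appendix A.2. ∎

Both estimates are needed. The normalising constant does not factorise, so an error of order $h$ in it could accumulate over $T/h$ steps and create dependence.

### 4.3. Sharpness

The graphical criterion in Corollary 1 cannot be improved.

**Proposition 2.** *If $C$ does not d-separate $A$ and $B$, then there is a system that satisfies Assumptions 1 and 2, with all $\sigma_v\equiv0$, in which $X_A$ and $X_B$ are dependent given $X_C$.*

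*Proof.* See Appendix A.5. ∎

Nor can the Lipschitz condition be replaced by unique solvability, even together with Hölder continuity.

**Example 1.** Consider the graph $1\to3\rightleftarrows4\leftarrow2$. Let $\xi_1,\xi_2$ be uniform on $\{-1,1\}$ and let $\xi_3,\xi_4$ be uniform on $[-\frac12,\frac12]$, all independent. Put $\psi(t)=e^{-1/t}$, $\psi(0)=0$ and $\chi(x)=\max\{-1,\min\{1,x\}\}$. The system is $X_1\equiv\xi_1$, $X_2\equiv\xi_2$ and

$$
\begin{aligned}
X_3(t)&=\psi(t)\xi_3+\frac12\int_0^t\psi'(s)\,\chi(X_1(s))\,\chi\!\left(\frac{X_4(s)}{\psi(s)}\right)ds,\\
X_4(t)&=\psi(t)\xi_4+\frac12\int_0^t\psi'(s)\,\chi(X_2(s))\,\chi\!\left(\frac{X_3(s)}{\psi(s)}\right)ds.
\end{aligned}
$$

The drifts are defined to be zero at time zero. The set $\{3,4\}$ d-separates $1$ and $2$.

**Theorem 2.** *Example 1 has the following properties, for every $T>0$.*

1. *The drifts are bounded. For every $\alpha\in(0,1)$, they are $\alpha$-Hölder in the state, uniformly in time.*
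2. *Fix any subset of the equations, and any càdlàg paths for their noises and for the other vertices. These equations have exactly one solution, which is a measurable and non-anticipating function of the given paths.*
3. *$\mathrm{Cov}(X_1(0),X_2(0)\mid X_3,X_4)=-1/4$ on an event of probability $4/9$.*

*Proof.* See Appendix A.6. ∎

## 5. Discussion and conclusion

For uniquely solvable SDEs in general, σ-separation cannot be strengthened to d-separation. In Example 1, the feedback loop solves a static fixed-point equation in an arbitrarily short time, and the Jacobian of this equation couples the two inputs. For the systems of Theorem 1, the Lipschitz condition rules this out.

Discovery procedures for cyclic graphs that rely on d-separation, such as that of Richardson (1996), therefore have the Markov property they need when applied to paths from the models of Corollaries 1 and 2. Faithfulness and a valid independence test remain separate requirements.

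We have not settled every Lipschitz system. Theorem 1 does not cover a conditioned vertex that has state-dependent noise and belongs to no elliptic set. This happens, for example, when its diffusion coefficient can vanish. We also do not treat state-dependent jump sizes.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

(1) Let $|u|\le1$, and let $\bar u(Y)$ be any version of $\mathbb E_{\mathbb Q}[u\mid Y]$ that is bounded by one. If $s(Y)$ is the sign of $\mathbb E_{\mathbb P}[u\mid Y]-\bar u$, then

$$
\mathbb E_{\mathbb P}\big|\mathbb E_{\mathbb P}[u\mid Y]-\bar u\big|=(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})[s(u-\bar u)]\le2\|\mathbb P-\mathbb Q\|.
$$

Apply this to $f$, $g$ and $fg$, using the version $\bar f\bar g$ for the last, and add the three bounds.

(2) For non-negative $u$ and $u'$, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, Bayes' formula gives the new conditional expectation of $uu'$ as

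$$
\frac{\mathbb E[u\Lambda\mid Y]}{\mathbb E[\Lambda\mid Y]}\cdot\frac{\mathbb E[u'\Lambda'\mid Y]}{\mathbb E[\Lambda'\mid Y]}.
$$

(3) Let $u\in\{f,g,fg\}$ and $r(Y)=\mathbb E[u\mid Y]$. Then $\mathbb E[u\mid Y_n]=\mathbb E[r(Y)\mid Y_n]$. Conditional expectation is an $L^2$ projection, so for any bounded continuous $r'$,

$$
\limsup_n\|\mathbb E[u\mid Y_n]-r(Y)\|_{L^2}\le\lim_n\|r'(Y_n)-r(Y)\|_{L^2}=\|r'(Y)-r(Y)\|_{L^2}.
$$

The right side can be made arbitrarily small. ∎

### A.2. Proof of Lemma 2

**The parametrix expansion.** We use the following result (Friedman, 1964, Ch. 1; see Konakov and Mammen, 2000, for this form). Consider a driftless diffusion whose diffusion matrix $\alpha(\cdot)$ is bounded, Lipschitz and uniformly positive definite. Its transition density is $\sum_{j\ge0}\tilde p\otimes H^{\otimes j}$, where

$$
\tilde p_t(z,y)=\varphi_t^{\alpha(y)}(y-z),\qquad H_t(z,y)=\tfrac12(\alpha(z)-\alpha(y)):(\nabla^2\varphi_t^{\alpha(y)})(y-z),
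$$

and $(u\otimes H)_t(z,y)=\int_0^t\!\int u_s(z,w)H_{t-s}(w,y)\,dw\,ds$.

Let $\bar\varphi_t=\varphi_t^{2\lambda I}$. For matrices $\lambda^{-1}I\preceq\alpha\preceq\lambda I$ and fixed $i,j$,

$$
|w|^i|\nabla^j\varphi_t^\alpha(w)|\le\kappa t^{(i-j)/2}\bar\varphi_t(w).\tag{4}
$$

Also, the derivative of $\varphi_t^\alpha$ with respect to $\alpha$, in a symmetric direction $\Delta$, is $\frac t2\Delta:\nabla^2\varphi_t^\alpha$.

The process $(X(hs)-x)/\delta$ has diffusion matrix

$$
\alpha(z)=a(x+\delta z)=a(x)+\delta g(z),
$$

where $g(0)=0$ and $g$ is $\kappa$-Lipschitz. Equation 4 gives $|H_t(z,y)|\le\kappa\delta t^{-1/2}\bar\varphi_t(y-z)$. By induction,

$$
|(\tilde p\otimes H^{\otimes j})_t(z,y)|\le\frac{\kappa^{j+1}\delta^jt^{j/2}}{\Gamma(1+j/2)}\,\bar\varphi_t(y-z).\tag{5}
$$

Taking $\delta=1$ shows that $X(t)$ has a density bounded by $\kappa t^{-m/2}$ for $0<t\le T$, whatever its initial law. We use this in Appendix A.3.

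**The first-order term.** Write $\varphi_t=\varphi_t^{a(x)}$ and $\Phi(y)=(1+|y|)\bar\varphi_1(y)$. By Equation 5, the terms with $j\ge2$ contribute $O(h\Phi)$ to $p_h$. By Taylor's theorem in the covariance, the term $j=0$ is

$$
\varphi(y)+\tfrac\delta2\,g(y):\nabla^2\varphi(y)+O(h\Phi(y)).
$$

The term $j=1$ is

$$
\frac\delta2\int_0^1\!\!\int\varphi_s^{\alpha(z)}(z)\,(g(z)-g(y)):(\nabla^2\varphi_{1-s}^{\alpha(y)})(y-z)\,dz\,ds.
$$

Replacing both covariances by $a(x)$ changes it by $O(h\Phi)$, because

$$
|\varphi_s^{\alpha(z)}(z)-\varphi_s(z)|\le\kappa\delta\bar\varphi_s(z),\qquad |w|\,\big|(\nabla^2\varphi_t^{\alpha(y)}-\nabla^2\varphi_t)(w)\big|\le\kappa\delta|y|t^{-1/2}\bar\varphi_t(w).
$$

For a Lipschitz matrix-valued function $k$ with $k(0)=0$, define

$$
J[k](s,y)=\int\varphi_s(z)\,k(z):\nabla^2\varphi_{1-s}(y-z)\,dz.
$$

Since $\varphi_s*\nabla^2\varphi_{1-s}=\nabla^2\varphi$, the two terms that contain $g(y)$ cancel. Therefore

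$$
p_h(x,y)=\varphi(y)+\frac\delta2\int_0^1J[g](s,y)\,ds+O(h\Phi(y)).\tag{6}
$$

As a function of $z$, $\varphi_s(z)\varphi_{1-s}(y-z)/\varphi(y)$ is the density of $\mathcal N(sy,s(1-s)a(x))$. Under this density, the $j$-th moment of $|y-z|$ is at most $\kappa(1-s)^{j/2}(1+|y|)^j$. Write $k(z)=k(y)+(k(z)-k(y))$, and use $|\nabla^2\varphi_t(w)|\le\kappa(t^{-1}+t^{-2}|w|^2)\varphi_t(w)$. This gives

$$
|J[k](s,y)|\le\kappa\,\mathrm{Lip}(k)\,(1-s)^{-1/2}(1+|y|)^3\varphi(y).\tag{7}
$$

Let $g^0$ be the block-diagonal linear map with blocks $g_v^0$. The Gaussian density above has mean $sy$, so $(\varphi_sg^0)*\varphi_{1-s}=sg^0\varphi$. Differentiating twice and integrating in $s$ yields

$$
\frac12\int_0^1J[g^0]\,ds=\frac14\nabla^2:(g^0\varphi)=\varphi\sum_v\ell_v.
$$

Put $r=(2\varphi)^{-1}\int_0^1J[g-g^0]\,ds$. Equation 6 becomes

$$
p_h=\varphi\Big(1+\delta\sum_v\ell_v+\delta r\Big)+O(h\Phi).\tag{8}
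$$

By Equations 3 and 7, $|\ell_v|$ and $|r|$ are at most $\kappa(1+|y|)^3$. Hence $\omega_h(x)=\int r^2\varphi\,dy$ is bounded.

If $a$ is differentiable at $x$, then $g-g^0\to0$ pointwise as $h\to0$, and $|g(z)-g^0(z)|\le\kappa|z|$. Thus $J[g-g^0](s,y)\to0$ for each $s<1$. Equation 7 and dominated convergence give $\omega_h(x)\to0$. By Rademacher's theorem, this holds for almost every $x$.

**The normalising constant.** For a polynomial $u(y)$, integration by parts gives

$$
\int u\,\ell_v\,\varphi\,dy=\frac14\int(\nabla_v^2u):g_v^0\,\varphi\,dy.
$$

This vanishes if $u$ is affine in $y_v$. The constant $1$ has this property, and so does $\ell_w$ for every $w\ne v$. The terms of orders $\delta$ and $\delta^2$ in $\int\varphi\prod_v(1+\delta\ell_v)\,dy$ therefore vanish.

The absolute values in Equation 3 matter only where $\delta\max_v|\ell_v|>1$. The indicator of this set is at most $\delta^j\sum_v|\ell_v|^j$ for any $j\ge1$. Taking $j=3$ proves $c_h=1+O(\delta^3)$. Taking $j=2$ gives

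$$
\bar q_h=\varphi\Big(1+\delta\sum_v\ell_v\Big)+O(h\Phi).\tag{9}
$$

**The Hellinger distance.** By Equations 8 and 9, $|p_h-\bar q_h|\le\delta|r|\varphi+\kappa h\Phi$. We use the inequality

$$
(\sqrt{p_h}-\sqrt{\bar q_h})^2\le\min\{|p_h-\bar q_h|,\ (p_h-\bar q_h)^2/\bar q_h\}.
$$

Let $S=\{y:\delta\sum_v|\ell_v|\le1/4\}$. Outside $S$ we have $(1+|y|)^3\ge1/(\kappa\delta)$. The first bound in the minimum shows that the integral over $S^c$ is $o(h)$, uniformly in $x$.

On $S$ we have $\bar q_h\ge\varphi/2$ for small $h$. The integral over $S$ is therefore at most

$$
8h\,\omega_h(x)+\kappa h\int\min\{\Phi,\ h\Phi^2/\varphi\}\,dy.
$$

The density $\varphi$ has a positive lower bound that depends on $y$ but not on $x$. By dominated convergence, the last integral tends to zero uniformly in $x$. ∎

### A.3. Proof of Proposition 1

Let $n$ be a power of two, $h=T/n$ and $\delta=\sqrt h$. Let $P_n$ be the law of $(X(kh))_{k=0}^n$. We take densities with respect to $\mathrm{Law}(X(0))\otimes\mathrm{Leb}^{\otimes n}$, which is a product measure over the vertices. The density of $P_n$ is

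$$
\prod_{k<n}\delta^{-m}p_h\big(x_k,(x_{k+1}-x_k)/\delta\big).
$$

Let $\bar Q_n$ be the law obtained by replacing $p_h$ with $\bar q_h$. Let $Q_n$ be the law obtained by replacing it with $q_h$ and dividing by the total mass.

The density of $Q_n$ factorises over families. By Lemma 1(2), the coordinates in $A$ and $B$ are independent under $Q_n$ given those in $C$. Lemma 2 gives $\prod_{k<n}c_h(x_k)=1+O(\sqrt h)$ uniformly, so $\|Q_n-\bar Q_n\|\to0$.

We next show that $\|P_n-\bar Q_n\|\to0$. Put

$$
\gamma(x)=\int\sqrt{p_h\bar q_h}\,dy=1-\tfrac h2\eta_h(x),\qquad E_n=\sum_{k<n}(1-\gamma(x_k))\le\kappa.
$$

For $kh\ge t_0>0$ and any $R$, the density bound after Equation 5 gives

$$
\mathbb E\,\eta_h(X(kh))\le\kappa t_0^{-m/2}\int_{|x|\le R}\eta_h(x)\,dx+\kappa\,\mathbb P(\|X\|_T>R).
$$

The terms with $kh<t_0$ contribute at most $\kappa(t_0+h)$ to $E_n$. Letting $n\to\infty$, then $R\to\infty$ and $t_0\to0$, shows that $\mathbb E_{P_n}E_n\to0$.

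Let $S_n$ be the law of the chain with the same initial law and rescaled increment density $\sqrt{p_h\bar q_h}/\gamma$. Then

$$
\sqrt{dP_n\,d\bar Q_n}=\prod_{k<n}\gamma(x_k)\,dS_n,
$$

and the product is at least $(1-\kappa h)^n$, which is bounded away from zero for large $n$. By the Cauchy–Schwarz inequality,

$$
1-\int\sqrt{dP_n\,d\bar Q_n}\le\mathbb E_{S_n}E_n\le\kappa\int E_n\sqrt{dP_n\,d\bar Q_n}\le\kappa\,(\mathbb E_{P_n}E_n^2)^{1/2}\longrightarrow0.
$$

Convergence in Hellinger distance implies convergence in total variation, so $\|P_n-Q_n\|\to0$.

Finally, let $f$ and $g$ be bounded functions of $X_A$ and $X_B$, respectively, at finitely many points of these nested grids. Lemma 1(1) shows that $\mathrm{Cov}(f,g\mid X_C(kh),\,k\le n)\to0$ in $L^1$. The paths are continuous, so the conditioning σ-fields increase to $\sigma(X_C)$. Martingale convergence gives $\mathrm{Cov}(f,g\mid X_C)=0$, and a monotone class argument completes the proof. ∎

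### A.4. Proof of Theorem 1

**Step 1: reductions.** The equations of $A\cup B\cup C$ and their ancestors form a closed system, so we discard all other vertices. The remaining part of $K$ is still elliptic.

Enlarge $A$ to all vertices connected to it, avoiding $C$, in the undirected graph of Section 2.1. Enlarge $B$ to all remaining vertices outside $C$. Then $(A,B,C)$ is a split. We can partition $C=C_A\cup C_B$ so that

$$
\mathrm{fa}(v)\subseteq A\cup C\quad(v\in A\cup C_A),\qquad \mathrm{fa}(v)\subseteq B\cup C\quad(v\in B\cup C_B).\tag{10}
$$

Next, clip every real coordinate of the state arguments of $b_v$ and $\sigma_v$ to $[-R,R]$. This preserves the hypotheses. It makes all coefficients bounded, and makes $a_v$ uniformly positive definite for $v\in K$.

By pathwise uniqueness, the clipped solution equals $X$ on $\{\|X\|_T<R\}$. Its law therefore converges to that of $X$ in total variation as $R\to\infty$. By Lemma 1(1), it suffices to treat the clipped system.

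**Step 2: noisy observations.** Let $D=C\setminus K$ and $F=V\setminus(C\cup K)$. Fix $M\ge1$. Define $Y_c$ by Equation 2 for $c\in D$, and let $Y_c=X_c$ for $c\in C\cap K$. Doob's inequality gives

$$
\mathbb E\|N\|_t^2\le4m\int_0^t\epsilon(s)^2ds\le\frac{2m\,\epsilon(t)^2}{M}.
$$

Define $\hat X_K=X_K$ and $\hat X_D=Y_D$. Let $\hat X_F$ solve Equation 1 for $v\in F$, with these inputs and the original $Z_v,W_v$.

The function $e(t)=\mathbb E\|\hat X_F-X_F\|_t^2$ is finite, since the coefficients are bounded. Assumption 2, Doob's inequality and the Itô isometry give

$$
e(t)\le\kappa\int_0^t\big(e(s)+\mathbb E\|N\|_s^2\big)ds.
$$

By Grönwall's inequality,

$$
\mathbb E\|\hat X-X\|_t^2\le\kappa\,\epsilon(t)^2/M,\tag{11}
$$

where $\kappa$ does not depend on $M$.

**Step 3: a reference law.** For $v\in K$, put $\beta_v=W_v$ and $\rho_v(t)=(\sigma_v^\top a_v^{-1})(X(t))$. For $v\in D$, put $\rho_v(t)=\epsilon(t)^{-1}I$. For $v\in K\cup D$, define

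$$
\theta_v(t)=\rho_v(t)b_v(t,X),\qquad\hat\theta_v(t)=\rho_v(t)b_v(t,\hat X),\qquad\beta_v^0(t)=\beta_v(t)+\int_0^t\theta_v\,ds.
$$

For fixed $M$, the processes $\theta_v$ and $\hat\theta_v$ are bounded and adapted. Define

$$
\frac{d\mathbb P^0}{d\mathbb P}=\prod_{v\in K\cup D}\exp\Big(-\int_0^T\theta_v^\top d\beta_v-\frac12\int_0^T|\theta_v|^2dt\Big).
$$

By Girsanov's theorem, $(\beta^0_{K\cup D},W_F)$ is a standard Brownian motion under $\mathbb P^0$, independent of $\mathcal F_0$. The joint law of the $Z_v$ is unchanged. Moreover,

$$
X_v=Z_v+\int\sigma_v(X)\,d\beta_v^0\quad(v\in K),\qquad Y_c=Z_c+\int\epsilon\,d\beta_c^0\quad(c\in D).
$$

Since $K$ is elliptic, the first system involves only $X_K$, and $X_K$ is its strong solution. The following blocks are therefore mutually independent under $\mathbb P^0$:

- the process $X_K$;
- the pairs $(Z_v,W_v)$ for $v\in F$;
- the pairs $(Z_c,Y_c)$ for $c\in D$.

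Each component of $Y$ is a function of one block, so the blocks remain independent given $Y$. Within the first block, Proposition 1 gives $X_{A\cap K}\perp\!\!\!\perp X_{B\cap K}\mid X_{C\cap K}$.

Let $\mathcal A$ be the completed σ-field generated by

$$
Y,\qquad X_{A\cap K},\qquad(Z_v,W_v)_{v\in A\setminus K},\qquad(Z_c)_{c\in C_A\setminus K},
$$

and define $\mathcal B$ in the same way. We have shown that $\mathcal A\perp\!\!\!\perp\mathcal B\mid Y$ under $\mathbb P^0$.

**Step 4: the relaxed law.** Define a probability measure $\mathbb Q$, equivalent to $\mathbb P^0$ and $\mathbb P$, by

$$
\frac{d\mathbb Q}{d\mathbb P^0}=\prod_{v\in K\cup D}\Lambda_v,\qquad\Lambda_v=\exp\Big(\int_0^T\hat\theta_v^\top d\beta_v^0-\frac12\int_0^T|\hat\theta_v|^2dt\Big).
$$

By Equation 10, $\hat X_{A\setminus K}$ solves a system whose inputs and noises are all $\mathcal A$-measurable. Each stochastic integral here is measurable with respect to the completed σ-field of its integrand and integrator. Picard iteration therefore shows that $\hat X_{A\cup C}$ is $\mathcal A$-measurable.

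Writing $\hat b_v=b_v(t,\hat X)$, we have

$$
\log\Lambda_v=
\begin{cases}
\displaystyle\int_0^T\hat b_v^\top a_v^{-1}\,dX_v-\frac12\int_0^T\hat b_v^\top a_v^{-1}\hat b_v\,dt,&v\in K,\\[2ex]
\displaystyle\int_0^T\epsilon^{-2}\hat b_v^\top\,d(Y_v-Z_v)-\frac12\int_0^T\epsilon^{-2}|\hat b_v|^2dt,&v\in D.
\end{cases}
$$

Thus $\Lambda_v$ is $\mathcal A$-measurable when $v\in A\cup C_A$. In the same way, $\hat X_B$ and all the remaining factors are $\mathcal B$-measurable. Lemma 1(2) gives

$$
\hat X_A\perp\!\!\!\perp\hat X_B\mid Y\quad\text{under }\mathbb Q.\tag{12}
$$

**Step 5: comparison.** Combining the two densities gives

$$
\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{v\in K\cup D}\Big(\int_0^T(\theta_v-\hat\theta_v)^\top d\beta_v+\frac12\int_0^T|\theta_v-\hat\theta_v|^2dt\Big).
$$

Since $\epsilon\le1$, we have $|\rho_v|\le\kappa/\epsilon$ for all $v\in K\cup D$. Assumption 2 and Equation 11 yield

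$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\kappa\int_0^T\epsilon(t)^{-2}\,\mathbb E\|\hat X-X\|_t^2\,dt\le\frac\kappa M.
$$

Let $f,g$ be continuous functions on the path spaces, bounded by one. Pinsker's inequality, Equation 12 and Lemma 1(1) give

$$
\mathbb E\big|\mathrm{Cov}(f(\hat X_A),g(\hat X_B)\mid Y)\big|\le\kappa M^{-1/2}.
$$

Now let $M\to\infty$. By Equation 11, $\hat X\to X$ uniformly in probability. Hence $\mathrm{Cov}(f(X_A),g(X_B)\mid Y)\to0$ in $L^1$.

Also, $Y\to X_C$ in probability, and $Y$ is conditionally independent of $X$ given $X_C$. Lemma 1(3) gives $\mathrm{Cov}(f(X_A),g(X_B)\mid X_C)=0$. Since $f$ and $g$ were arbitrary, the theorem follows. ∎

### A.5. Proof of Proposition 2

Take a walk $v_0,\dots,v_n$ from $A$ to $B$ whose visits to $C$ are exactly its colliders. Its arrows form an acyclic graph on the positions $0,\dots,n$, even if vertices repeat. Choose disjoint intervals $I_j\subset[0,T]$ of positive length, with $I_i$ before $I_j$ whenever $i\to j$.

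Each $X_v$ starts at zero. It changes linearly by an amount $U_j$ over each $I_j$ with $v_j=v$, and is constant elsewhere. If position $j$ has no incoming arrow, we call it a source, and let $U_j$ be an independent uniform sign supplied by $Z_{v_j}$. Otherwise, let $U_j=\sum_{i\to j}U_i$. This increment is produced by a drift that is linear in past increments of the parents, so Assumption 2 holds.

The path $X_C$ generates the same σ-field as the increments at the colliders. Each such increment is the sum of the nearest source signs on either side. Furthermore, $U_0$ equals the first source sign and $U_n$ equals the last.

The event $\{X_C\equiv0\}$ has positive probability. Conditionally on it, the source signs alternate and the first is uniform. Thus $U_0$ is non-constant and determines $U_n$. These are functions of $X_A$ and $X_B$ respectively, which proves the dependence. ∎

### A.6. Proof of Theorem 2

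(1) The function $\psi'(t)=t^{-2}e^{-1/t}$ is bounded, and $|\chi(x)-\chi(y)|\le2|x-y|^\alpha$. If two states are at distance at most $r$, their drifts therefore differ by at most

$$
\psi'(t)\big(1+\psi(t)^{-\alpha}\big)r^\alpha.
$$

The function $\psi'\psi^{-\alpha}=t^{-2}e^{-(1-\alpha)/t}$ is bounded for every $\alpha<1$.

(2) A subsystem that does not contain both $3$ and $4$ is solved by substitution. Otherwise, fix the paths $x_1,x_2$ and the noises $z_3,z_4$. Every solution lies in the set of pairs $(x_3,x_4)$ for which $x_v-z_v$ is continuous and $|x_v-z_v|\le\psi/2$. This set is complete in the metric

$$
d(x,x')=\max_{v\in\{3,4\}}\ \sup_{0<t\le T}\frac{|x_v(t)-x_v'(t)|}{\psi(t)}.
$$

The right-hand sides of the equations map the set into itself. At time $t$, their values at $x$ and $x'$ differ by at most

$$
\frac12\int_0^t\psi'(s)\,d(x,x')\,ds=\frac12\psi(t)\,d(x,x').
$$

The map is therefore a contraction. Its unique fixed point is the uniform limit of the Picard iterates started at $(z_3,z_4)$, and these are measurable and non-anticipating.

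(3) Let $(U_3,U_4)$ solve

$$
U_3=\xi_3+\tfrac12\xi_1U_4,\qquad U_4=\xi_4+\tfrac12\xi_2U_3.
$$

Then $\max\{|U_3|,|U_4|\}\le1$, so $X_3=\psi U_3$ and $X_4=\psi U_4$ solve Example 1. Conditioning on these two paths is the same as conditioning on $(U_3,U_4)$.

Given $(\xi_1,\xi_2)=(s_1,s_2)$, the map from $(u_3,u_4)$ to the noises is

$$
(u_3,u_4)\mapsto(u_3-s_1u_4/2,\ u_4-s_2u_3/2).
$$

Its Jacobian determinant is $1-s_1s_2/4$, and it maps the square $(-\frac13,\frac13)^2$ into $[-\frac12,\frac12]^2$. On the smaller square, the conditional density of $(U_3,U_4)$ is therefore $1-s_1s_2/4$.

Averaging over the signs gives density one, so this square has probability $4/9$. On it, Bayes' formula gives

$$
\mathbb P(\xi_1=s_1,\ \xi_2=s_2\mid U_3,U_4)=\frac14\Big(1-\frac{s_1s_2}{4}\Big).
$$

Both signs have conditional mean zero, and their product has conditional mean $-1/4$. ∎
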